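# A short proof of convergence for stochastic gradient estimation of Gibbsian fields

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** — Younes proved that his stochastic gradient algorithm for nondegenerate exponential Gibbs models with finitely many states converges almost surely, at a polynomial rate, to the maximum likelihood estimator, provided this estimator exists and the step is $1/(nU)$ with $U$ above an explicit threshold. We give a short, self-contained proof with the same threshold. It rests on one observation: between two consecutive squares, the law of the simulated path is at most a constant times the law of a Gibbs sampler with fixed parameter. No Poisson equation or martingale convergence theorem is needed. A variant using cubes lowers the threshold by one quarter.

**RÉSUMÉ.** — Nous donnons une preuve courte de la convergence presque sûre, à vitesse polynomiale, de l'algorithme de Younes, sous les hypothèses d'origine : modèle exponentiel fini non dégénéré, existence du maximum de vraisemblance, pas $1/(nU)$ avec $U$ supérieur à un seuil explicite. Entre deux carrés consécutifs, la loi de la trajectoire est majorée, à une constante près, par celle d'un échantillonneur à paramètre fixe. Une variante abaisse le seuil d'un quart.

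## 1. INTRODUCTION

An image is often modelled as a random field on a finite set of sites, with a Gibbs law $\pi_\theta(x)=\exp(-\langle\theta,\alpha(x)\rangle)/Z(\theta)$. The constant $Z(\theta)$ is a sum over all configurations, so the likelihood can seldom be computed. Besag [3] avoids this constant by working with conditional laws. Younes [10] keeps the true likelihood and climbs it by a stochastic gradient method, in which each single-site update of the Gibbs sampler of Geman and Geman [4] is followed by an update of $\theta$. His main result [10, Theorem 4.1] concerns nondegenerate models for which the maximum likelihood estimator exists. If the step is a small enough multiple of $1/n$, the iterates converge to this estimator almost surely, at a polynomial rate.

The difficulty is that the sampler and the parameter drive each other. Moreover, the parameter is not known in advance to be bounded, and the sampler may mix slowly when the parameter is large. The proof in [10] follows Métivier and Priouret [6]. It solves a Poisson equation, differentiates the solution in $\theta$, and bounds both the solution and its derivative. It then splits the noise into a martingale, boundary terms and four remainder series, and ends with a summation by parts. Degenerating mixing rates are studied more generally in [11] and, again through the Poisson equation, by Andrieu and Vihola [1]. Winkler [9] gives a treatment close to [6], with weaker conclusions than those of [10].

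We replace this analysis by a comparison of two products. Between the times $k^2$ and $(k+1)^2$ the parameter moves by $O(1/k)$, so each transition probability changes by a factor $e^{O(1/k)}$. There are only $2k+1$ transitions. Hence freezing the parameter changes the probability of any path by a bounded factor, and the usual variance bound for the frozen sampler passes to the algorithm. Observed at square times, the algorithm is then a gradient ascent with *absolutely summable* errors.

Several ingredients are borrowed. The logarithmic bound on the parameter comes from [10], and the mixing estimate is Doeblin's argument as used in [4] and [10]. Passing to squares is Rajchman's classical device for the strong law of large numbers. Stochastic approximation is analysed block by block by Bertsekas and Tsitsiklis [2]. Closest to our argument, Qian, Xie, Liu and Zhang [7] use blocks whose total step tends to zero; their noise has a fixed transition kernel, and they conclude with supermartingales. Roberts and Rosenthal [8] compare an adaptive chain with a frozen one by coupling, and Jiang, Shah, Shin and Walrand [5] study a related algorithm in which the parameter really is held fixed on long intervals. What we add is the use of a bounded ratio of path probabilities, which removes the feedback in one inequality.

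Part 2 fixes the notation and part 3 proves two elementary lemmas. The theorem is proved in part 4. Part 5, which is not needed for that proof, weakens the condition on the step.

## 2. THE MODEL AND THE ALGORITHM

### 2.1. The model

Let $D$ be a set of $N$ sites, $F$ a set of $L$ values, and $\Omega=F^D$. Given $\alpha:\Omega\to\mathbb R^\nu$, put

$$\pi_\theta(x)=\exp(-\langle\theta,\alpha(x)\rangle)/Z(\theta),\qquad \theta\in\mathbb R^\nu .$$

We write $E_\theta$ and $\operatorname{Var}_\theta$ for the mean and covariance matrix under $\pi_\theta$, and $\|\cdot\|$ for the Euclidean norm. The set of configurations that agree with $x$ outside the site $s$ is $\Omega(x,s)$.

### 2.2. The likelihood equation

Let $\alpha_0$ be the value of $\alpha$ at the observed configuration. The gradient of the log-likelihood and its derivative are

$$h(\theta)=E_\theta(\alpha)-\alpha_0,\qquad h'(\theta)=-\operatorname{Var}_\theta(\alpha). \tag{1}$$

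As in [10], we assume:

**(A1)** $\operatorname{Var}_\theta(\alpha)$ is positive definite for every $\theta$.

**(A2)** $h$ has a zero $\theta_*$.

We denote by $b_*$ the smallest eigenvalue of $\operatorname{Var}_{\theta_*}(\alpha)$.

### 2.3. The sampler

The sites are visited in a deterministic order $(u_n)_{n\ge0}$, which need not be periodic. The last assumption of [10] is:

**(A3)** For some integer $R$, we have $\{u_n,\dots,u_{n+R-1}\}=D$ for every $n\ge1$.

At time $n$ the Gibbs sampler redraws the value at $u_n$ from its conditional law under $\pi_\theta$, given the other sites. This leaves $\pi_\theta$ invariant. The transition matrix is

$$P_\theta^{n,n+1}(x,y)=\Big[\sum_{z\in\Omega(x,u_n)}\exp\langle\theta,\alpha(y)-\alpha(z)\rangle\Big]^{-1}\quad\text{if } y\in\Omega(x,u_n), \tag{2}$$

and its other entries are zero. We put $P_\theta^{i,j}=P_\theta^{i,i+1}\cdots P_\theta^{j-1,j}$, with $P_\theta^{i,i}=I$.

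### 2.4. The algorithm

Fix $U>0$, $\theta_0\in\mathbb R^\nu$ and $X_0\in\Omega$. The algorithm is

$$\mathbb P(X_{n+1}=y\mid X_0,\dots,X_n)=P_{\theta_n}^{n,n+1}(X_n,y),\qquad
\theta_{n+1}=\theta_n+\frac{\alpha(X_{n+1})-\alpha_0}{(n+1)U}. \tag{3}$$

### 2.5. Three immediate bounds

Put

$$\varphi_0=\max_x\|\alpha(x)-\alpha_0\|,\qquad \mu=\max_{x,\ s,\ y\in\Omega(x,s)}\|\alpha(x)-\alpha(y)\|,\qquad a=\frac{\mu N\varphi_0}{U}.$$

The letter $C$ denotes constants that may change from line to line. They depend only on the model, $\alpha_0$, $R$, $U$ and $\theta_0$, and never on time or on the trajectory.

The $n$-th increment of the parameter has norm at most $\varphi_0/(nU)$. Therefore

$$\|\theta_n-\theta_m\|\le\frac{\varphi_0}{U}\,\frac{n-m}{m}\qquad(1\le m\le n). \tag{4}$$

For the same reason $\|\theta_m\|\le\|\theta_0\|+\varphi_0(1+\log m)/U$, so

$$e^{\mu N\|\theta_m\|}\le Cm^a\qquad(m\ge1). \tag{5}$$

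Finally, replacing $\theta$ by $\theta'$ changes each exponent in (2) by at most $\mu\|\theta'-\theta\|$. Hence, for all $x,y$,

$$P_{\theta'}^{n,n+1}(x,y)\le e^{\mu\|\theta'-\theta\|}\,P_\theta^{n,n+1}(x,y). \tag{6}$$

## 3. PRELIMINARY RESULTS

### 3.1. The sampler with fixed parameter

**3.1.1. LEMMA.** — *Assume (A3). Fix $\theta$ and integers $m,\ell\ge1$. Let $(Y_n)_{n\ge m}$ be a Markov chain with transitions $P_\theta^{n,n+1}$ and any initial state. Then*

$$\mathbb E\Big\|\sum_{n=m+1}^{m+\ell}\big(\alpha(Y_n)-E_\theta(\alpha)\big)\Big\|^2\le 8\varphi_0^2R\,\ell\,e^{\mu N\|\theta\|}.$$

**3.1.2. Proof.** — Put $\rho=e^{-\mu N\|\theta\|}$. By (6) with $\theta'=0$, each update draws any prescribed value with probability at least $e^{-\mu\|\theta\|}/L$, whatever the past. A run of $R$ updates ends at $y$ if, for each of the $N$ sites $s$, the last visit to $s$ draws $y_s$. So every entry of $P_\theta^{i,i+R}$, $i\ge1$, is at least $\rho/L^N$.

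Subtracting $\rho/L^N$ from every entry leaves a nonnegative matrix with row sums $1-\rho$, and does not change the action on signed measures of total mass zero. Thus $P_\theta^{i,i+R}$ multiplies the $\ell^1$ norm of such a measure by at most $1-\rho$. No stochastic matrix increases this norm, and $\pi_\theta$ is invariant, so

$$\sum_y\big|P_\theta^{i,j}(x,y)-\pi_\theta(y)\big|\le2(1-\rho)^{\lfloor (j-i)/R\rfloor}\qquad(1\le i\le j).$$

Let $f=\alpha-E_\theta(\alpha)$. Then $\|f(x)\|\le2\varphi_0$ for all $x$, and for $m\le i\le j$,

$$\mathbb E[f(Y_j)\mid Y_i]=\sum_y\big(P_\theta^{i,j}(Y_i,y)-\pi_\theta(y)\big)\big(\alpha(y)-\alpha_0\big).$$

It follows that $|\mathbb E\langle f(Y_i),f(Y_j)\rangle|\le4\varphi_0^2(1-\rho)^{\lfloor (j-i)/R\rfloor}$. For each $i$, these bounds sum over $j\ge i$ to $4\varphi_0^2R/\rho$. Expanding the square gives the lemma. ∎

### 3.2. Gradient ascent with summable errors

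**3.2.1. LEMMA.** — *Assume (A1) and (A2), and let $c,\delta_0>0$. Suppose that two sequences $(t_k)_{k\ge1}$ and $(e_k)_{k\ge1}$ in $\mathbb R^\nu$ satisfy*

$$t_{k+1}=t_k+\frac ck\,h(t_k)+e_k, \tag{7}$$

*and that $\sum_k k^\delta\|e_k\|<\infty$ for every $\delta<\delta_0$. Then $\|t_k-\theta_*\|=o(k^{-\delta})$ for every $\delta<\min(\delta_0,cb_*)$.*

**3.2.2. Proof.** — By (1),

$$h(\theta)=-A(\theta)(\theta-\theta_*),\qquad A(\theta)=\int_0^1\operatorname{Var}_{\theta_*+s(\theta-\theta_*)}(\alpha)\,ds .$$

The matrix $A(\theta)$ is symmetric, with eigenvalues in $(0,\varphi_0^2]$. Its smallest eigenvalue $b(\theta)$ is continuous in $\theta$, and $b(\theta_*)=b_*$. Put $d_k=\|t_k-\theta_*\|$. For $k\ge c\varphi_0^2$, (7) gives

$$d_{k+1}\le\Big(1-\frac{c\,b(t_k)}k\Big)d_k+\|e_k\|.$$

Since $\sum\|e_k\|<\infty$, the sequence $(t_k)$ is bounded, and so $\beta=\liminf b(t_k)>0$.

Let $0<\delta<\min(\delta_0,c\beta)$. For large $k$ we have $(1+1/k)^\delta(1-cb(t_k)/k)\le e^{(\delta-cb(t_k))/k}\le1$, and therefore

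$$(k+1)^\delta d_{k+1}\le k^\delta d_k+(k+1)^\delta\|e_k\|.$$

Summing gives $d_k=O(k^{-\delta})$. In particular $t_k\to\theta_*$, so $\beta=b_*$. As the range of $\delta$ is open, $O$ can be replaced by $o$. ∎

## 4. ALMOST SURE CONVERGENCE

**4.1. THEOREM** (Younes [10]). — *Assume (A1)–(A3) and $U>2\mu N\varphi_0$. For any $\theta_0$ and $X_0$, the sequence $(\theta_n)$ defined by (3) converges almost surely to $\theta_*$. More precisely, almost surely,*

$$\|\theta_n-\theta_*\|=o(n^{-\varepsilon})\quad\text{for every }\ \varepsilon<\varepsilon_0=\min\Big(\frac14-\frac a2,\ \frac{b_*}U\Big).$$

The condition on $U$ says that $a<1/2$, so $\varepsilon_0>0$.

**4.2. Proof.** — For $k\ge1$ put $m=k^2$ and $\ell=2k+1$, so that $m+\ell=(k+1)^2$ and $\ell^2\le9m$. Let

$$S_k=\sum_{n=m+1}^{m+\ell}\big(\alpha(X_n)-E_{\theta_m}(\alpha)\big). \tag{8}$$

**4.2.1. Freezing the parameter.** Condition on $X_0,\dots,X_m$. This fixes $\theta_m$ and $x_m=X_m$. A path $\mathbf x=(x_{m+1},\dots,x_{m+\ell})$ then determines $S_k$, and its part up to time $n$ determines $\theta_n$ through (3). The probabilities of this path under the algorithm, and under the sampler with fixed parameter $\theta_m$, are respectively

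$$p(\mathbf x)=\prod_{n=m}^{m+\ell-1}P_{\theta_n}^{n,n+1}(x_n,x_{n+1}),\qquad
q(\mathbf x)=\prod_{n=m}^{m+\ell-1}P_{\theta_m}^{n,n+1}(x_n,x_{n+1}). \tag{9}$$

Compare the products factor by factor, using (6) and (4):

$$p(\mathbf x)\le\exp\Big(\frac{\mu\varphi_0}{U}\,\frac{\ell^2}{m}\Big)\,q(\mathbf x)\le e^{9\mu\varphi_0/U}\,q(\mathbf x). \tag{10}$$

Write $\mathbb E_p$ and $\mathbb E_q$ for the corresponding expectations. By (10), Lemma 3.1.1 and (5),

$$\mathbb E_p\|S_k\|^2\le C\,\mathbb E_q\|S_k\|^2\le C\ell\,e^{\mu N\|\theta_m\|}\le C\ell m^a\le Ck^{1+2a}.$$

The last bound does not depend on the conditioning. Hence

$$\mathbb E\|S_k\|\le Ck^{1/2+a}. \tag{11}$$

**4.2.2. Conclusion.** For $m<n\le m+\ell$ we have $|1/n-1/m|\le\ell/m^2$. Summing (3) over the block therefore gives

$$\Big\|\theta_{m+\ell}-\theta_m-\frac{\ell\,h(\theta_m)+S_k}{Um}\Big\|\le\frac{\varphi_0}{U}\,\frac{\ell^2}{m^2}. \tag{12}$$

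Now $\ell/m=2/k+1/k^2$ and $\|h(\theta_m)\|\le\varphi_0$. So $t_k=\theta_{k^2}$ satisfies (7) with $c=2/U$ and

$$\|e_k\|\le C\,(1+\|S_k\|)/k^2 .$$

By (11), $\mathbb E\|e_k\|\le Ck^{a-3/2}$. For $\delta<\delta_0=1/2-a$, the nonnegative series $\sum k^\delta\|e_k\|$ thus has finite expectation, and is almost surely finite. Taking a sequence of exponents increasing to $\delta_0$, we see that almost surely this holds for all $\delta<\delta_0$ at once.

On this event, Lemma 3.2.1 gives $\|\theta_{k^2}-\theta_*\|=o(k^{-2\varepsilon})$ for every $\varepsilon<\varepsilon_0$. For $k^2\le n<(k+1)^2$, (4) gives $\|\theta_n-\theta_{k^2}\|\le C/k$. Since $2\varepsilon<1$ and $n\sim k^2$, we obtain $\|\theta_n-\theta_*\|=o(n^{-\varepsilon})$. ∎

## 5. A WEAKER CONDITION ON THE STEP

### 5.1. Aim

Only the first moment of $S_k$ was used in 4.2.2. It is therefore enough to bound $p/q$ in $L^2(q)$, as in the second moment method for contiguity. This allows longer blocks, and improves the threshold of [10].

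**5.2. THEOREM.** — *Assume (A1)–(A3) and $U>\frac32\mu N\varphi_0$. For any $\theta_0$ and $X_0$, the sequence defined by (3) satisfies, almost surely,*

$$\|\theta_n-\theta_*\|=o(n^{-\varepsilon})\quad\text{for every }\ \varepsilon<\min\Big(\frac13-\frac a2,\ \frac{b_*}U\Big).$$

**5.3. Proof.** — Take $m=k^3$ and $\ell=(k+1)^3-k^3\le7k^2$. Condition on $X_0,\dots,X_m$, and define $S_k$, $p$ and $q$ by (8) and (9). The laws $p$ and $q$ have the same support, on which

$$\frac pq=\prod_{n=m}^{m+\ell-1}r_n,\qquad r_n=\frac{P_{\theta_n}^{n,n+1}(x_n,x_{n+1})}{P_{\theta_m}^{n,n+1}(x_n,x_{n+1})}.$$

By (4), and (6) used in both directions, $|r_n-1|\le C/k$. Under $q$, given the path up to time $n$, the variable $r_n$ has mean $\sum_yP_{\theta_n}^{n,n+1}(x_n,y)=1$. Its conditional second moment is thus at most $1+C/k^2$. Conditioning successively, we get

$$\mathbb E_q[(p/q)^2]\le(1+C/k^2)^{7k^2}\le e^{7C}.$$

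The Cauchy–Schwarz inequality, Lemma 3.1.1 and (5) now give

$$\mathbb E_p\|S_k\|=\mathbb E_q\big[(p/q)\|S_k\|\big]\le C(\ell m^a)^{1/2}\le Ck^{1+3a/2}.$$

Inequality (12) still holds, and $|\ell/m-3/k|\le4/k^2$. So $t_k=\theta_{k^3}$ satisfies (7) with $c=3/U$ and $\|e_k\|\le C(k^{-2}+k^{-3}\|S_k\|)$. Hence $\mathbb E\|e_k\|\le Ck^{3a/2-2}$.

As in 4.2.2, Lemma 3.2.1 applies almost surely, now with $\delta_0=1-3a/2>0$. It gives $\|\theta_{k^3}-\theta_*\|=o(k^{-3\varepsilon})$ for all $\varepsilon$ in the stated range. For $k^3\le n<(k+1)^3$ we have $\|\theta_n-\theta_{k^3}\|\le C/k$ by (4). Since $3\varepsilon<1$ and $n\sim k^3$, the theorem follows. ∎

## 6. SOME REMARKS

Theorem 4.1 of [10] asserts only that some $\varepsilon_0>0$ exists. The value in our Theorem 4.1 is the one reached in the proof there. In that proof $b_*$ is written as a norm of $\operatorname{Var}_{\theta_*}(\alpha)$, but it enters through the strong concavity inequality (33) of [10], so it must be read as the smallest eigenvalue.

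The ratio $p/q$ in (10) does not have to tend to $1$. We apply the comparison only to the nonnegative quantity $\|S_k\|^2$, where a constant factor is harmless. This is why no bias term has to be estimated.

The annealing theorem [10, Theorem 5.2] is a separate result, which we do not reprove. From the sequence of estimates it requires increments of order $1/n$ and a polynomial rate of convergence. By (3) and our Theorem 5.2, both hold almost surely under (A1)–(A3) when $U>\frac32\mu N\varphi_0$.
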